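# Randomization Does Not Reach 3/2 for Closed Online TSP on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study closed online TSP on the line: a unit-speed server has to visit requests that are revealed over time and then return to the origin. Bjelde et al. showed that the best deterministic competitive ratio is $(9+\sqrt{17})/8\approx1.64$. We ask how far randomization can lower it. The known lower bound is $3/2$, and this value has been claimed to be attainable. We show that it is not: against an oblivious adversary, every randomized algorithm has ratio at least $3/2+1/498>1.502$. We also give an $8/5$-competitive algorithm that tosses a single coin. The exact randomized ratio remains open.

In addition, we determine how far the quadratic algorithms for the offline problem can be improved. Open and closed TSP on the line with release times can both be solved in time $O(n\log n)$, and this is optimal for algebraic computation trees on unsorted input.

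## 1 Introduction

In online TSP on the line, each request names a point and becomes known at its release time. A server that starts at the origin must visit every point after its release and finish as early as possible. In the *closed* variant it must finish at the origin, and in the *open* variant it may finish anywhere. Bjelde et al. [6] determined the deterministic competitive ratios of both variants, approximately $1.64$ and $2.04$.

The lower bound of $1.64$, due to Ausiello et al. [1], observes which side of the origin the server visits first and then releases another request there. A coin toss hides this choice, so randomization should help. It cannot help below $3/2$, because a request at $-1$ or $1$, chosen at random and released at time $1$, costs at least $3$ in expectation while the optimum is $2$. Chen, Demaine, Liao and Wei [8] state that a randomized algorithm attains $3/2$.

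We show that $3/2$ cannot be attained. The reason is that a $3/2$-competitive algorithm can be put into situations that leave it no room to randomize. An oblivious adversary then knows where the server is.

### 1.1 Our results

Table 1 summarizes our bounds. All randomized ratios refer to an oblivious adversary.

**A lower bound above 3/2.** Our main result is that every randomized algorithm for closed online TSP on the line has competitive ratio at least $3/2+1/498$ (Theorem 1). The algorithm may wait, and it may move when no request is pending. This contradicts the $3/2$-competitiveness claim in [8]. Our proof does not refer to the algorithm of [8], and we do not try to locate the error in its analysis.

**An 8/5-competitive algorithm.** One fair coin toss suffices for ratio $8/5$ in the closed variant (Theorem 4). This is below the deterministic optimum. It is also below the ratio $1.625$ that [8] states for a second algorithm, which never waits while requests are pending.

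**Tight offline bounds.** We solve open and closed offline TSP on the line with release times in time $O(n\log n)$ (Theorem 10). The previous bound was $O(n^2)$, by Psaraftis et al. [12] for the open variant and by Bjelde et al. [6] for the closed variant. We prove a matching lower bound for algebraic computation trees on unsorted input (Theorem 12).

*Table 1: Previous and new bounds. The offline lower bound is for algebraic computation trees.*

| | lower bound | upper bound |
|---|---|---|
| closed online, deterministic | 1.64 [1] | 1.64 [6] |
| closed online, randomized, old | 1.5 [8] | 1.625 (stated in [8]) |
| closed online, randomized, new | **1.502** (Th. 1) | **1.6** (Th. 4) |
| offline, old | | $O(n^2)$ [6, 12] |
| offline, new | **$\Omega(n\log n)$** (Th. 12) | **$O(n\log n)$** (Th. 10) |

### 1.2 Further related work

The deterministic ratio of closed online TSP is $2$ in general metric spaces [1] and $3/2$ on the half-line [7]. Waiting strategies for the line were developed by Lipmann [11] and by Bjelde et al. [6]. For the open variant on the half-line, Baligács, Disser and Thelen [3] prove a lower bound of $1.646$ and an upper bound of $1.75$. For open non-preemptive Dial-A-Ride with finite capacity, Birx, Disser and Schewior [5] give a lower bound of about $2.058$, and Baligács et al. [2] give an upper bound of about $2.457$.

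Offline TSP on the line with deadlines was solved in quadratic time by Tsitsiklis [13]. García, Jodrá and Tejel [9] test feasibility of deadlines in linear time once the points are sorted. By reversing time, this decides whether a closed tour of a *given* makespan exists under release times. Our algorithm computes the optimum itself and also covers the open variant. Golak et al. [10] give a recent overview of these offline problems.

## 2 Problem definition and notation

A request $(a;t)$ has position $a\in\mathbb R$ and release time $t$. Its *depth* is $|a|$, and its *side* is left if $a<0$ and right if $a>0$. The server has position $p_t$ at time $t$, starts at $p_0=0$, and has speed at most one. We assume $t\ge|a|$ for all requests. This loses nothing, since postponing a release to time $|a|$ does not change the optimum and an online algorithm can ignore the request until then.

In the closed variant, the cost $\mathrm{Alg}(I)$ on an instance $I$ is the first time at which all requests are served and the server is at the origin. The optimal offline cost is $\mathrm{Opt}(I)$. A randomized algorithm is a distribution over deterministic ones. It is $\rho$-competitive if $\mathbb E[\mathrm{Alg}(I)]\le\rho\,\mathrm{Opt}(I)$ for every fixed $I$.

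Fix a closed tour of makespan $U$ that serves all requests. For a point $a\ne0$ on this tour, let $C(a)$ be the time of the last visit to $a$, plus $|a|$. We set $C(0)=0$. We write $a\prec b$ if the last visit to $a$ precedes the last visit to $b$. The speed limit gives the following.

**Fact 1.** For points $a,b\neq0$ on the tour:

1. $2|a|\le C(a)\le U$, and $C(a)\ge t+|a|$ if $(a;t)$ is a request.
2. If $a$ and $b$ are on the same side and $|a|\le|b|$, then $C(a)\ge C(b)$.
3. If $a$ and $b$ are on opposite sides and $a\prec b$, then $C(b)\ge C(a)+2|b|$.

Sections 3 to 5 explain the constructions. The proofs are in Appendices A to C.

## 3 Lower bound for closed online TSP

**Theorem 1.** *Every randomized algorithm for closed online TSP on the line has competitive ratio at least $\frac32+\frac1{498}$ against an oblivious adversary.*

To see the idea, suppose that an algorithm is $3/2$-competitive and is at the origin at time $1$. Each of the following steps is forced with probability one, because the allowed expected cost equals the smallest possible cost.

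- The request $(1;1)$ has optimum $2$. The server must finish by time $3$, so it is at $1$ at time $2$.
- We release $(-2;2)$ and then $(1;5/2)$. A further request $(1;5)$ would leave the optimum at $6$. To finish by time $9$ in that case, the server must leave at time $2$ and reach $-2$ at time $5$. It therefore misses $(1;5/2)$.
- If $(1;5)$ does not appear, the server must still finish by time $9$. It passes the origin at time $7$.

We now release $(-7/2;7)$, using the origin crossing as in [1]. The server finishes at time $16$ at the earliest, while the optimum is at most $21/2$.

This argument needs two additions. The server may have a random position at time $1$, and an algorithm with ratio slightly above $3/2$ has a little freedom at each step.

For the first point we prepend a geometric sequence of requests. Fix $m\in\mathbb N$ and define

$$P_j=\{(3^{-k};3^{-k}) : j\le k\le m\}\qquad(0\le j\le m).$$

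Then $\mathrm{Opt}(P_j)=2\cdot3^{-j}$. Up to an error proportional to the excess over $3/2$, each new request shrinks the server's expected head start, relative to the current time, by a factor $2/3$. Let $D=\max\{0,1-p_2\}$ in the run on $P_0$.

**Lemma 2.** *If an algorithm is $(\frac32+\delta)$-competitive with $\delta\ge0$, then $\mathbb E[D]\le6\delta+2(2/3)^m$.*

For the second point we take a weighted sum over the instances

$$I_0=P_0\cup\{(-2;2),(1;\tfrac52)\},\qquad I_1=I_0\cup\{(1;5)\},\qquad I_2=I_0\cup\{(-\tfrac72;7)\}.$$

**Lemma 3.** *Every deterministic algorithm satisfies*

$$\mathrm{Alg}(I_0)+8\,\mathrm{Alg}(I_1)+\mathrm{Alg}(I_2)+10D\ge97.$$

Ratio $3/2$ would allow an expected value of only $96.75$ for the first three terms. Theorem 1 follows from this difference.

## 4 Algorithm for closed online TSP

**Theorem 4.** *There is an $8/5$-competitive algorithm for closed online TSP on the line that uses one fair coin toss.*

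From the safe tour of [6] we take the idea of serving the farther side first and starting as late as the target ratio permits. The coin selects a *favorite* side at time $0$, and this side wins the comparison whenever its depth is at least $2/3$ of the other.

The algorithm calls one side *first* and the other *second*. It stores a *target* depth for each side, $x$ for the first and $y$ for the second. It also stores a *departure time* $w$ and a mode, which is *patient* or *hurried*. Let $q$ be the signed position of the server, measured towards the first side, and put

$$v=t-q,\qquad \tau=w+2x,\qquad F=\tau+2y .$$

Between requests the server behaves as follows.

1. It waits in place until $v=w$ and then moves at full speed to depth $x$ on the first side.
2. It *returns* to the origin at full speed. During the return we keep $x=q$ and $w=v$, so the *return time* $\tau$ stays constant.
3. At the origin the sides are *swapped*: $x\leftarrow y$, $y\leftarrow0$, $w\leftarrow t$, and the mode becomes patient.

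Thus $F$ is the planned completion time. If $x=y=0$, the server idles at the origin in patient mode with $w=t$, and it regards the side of the next request as first.

An *event* is the release of a request that is deeper than the target of its side. Simultaneous requests are processed one at a time, after any swap due at that moment. A target decreases only while the server returns through it. Hence the cost is at most the maximum of $\mathrm{Opt}$ and the value of $F$ after the last event, where the first term accounts for late requests at the origin.

**Algorithm 1:** update at an event at time $t$.

```
raise the target of the request's side to the depth of the request
if the request is on the first side then
    if the mode is patient then PLAN                          (A)
    else CHOOSE                                               (B)
else if q < 0 or t + q <= 1.2(x + y) then CHOOSE              (C)
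else
    w <- max{t - q, 1.2x}
    if x < 4y/3 then mode <- hurried                          (D1)
    else mode <- patient                                      (D2)

CHOOSE: make the favorite side first if its target is at least 2/3 of
        the other target, and second otherwise; update x, y, q; PLAN
PLAN:   w <- max{t - q, 1.2(x + y)};  mode <- patient
```

After every event we have

$$F\le\max\{3.2(x+y),\ v+2x+2y\}.\tag{1}$$

The first term is at most $1.6\,\mathrm{Opt}$, so the analysis is about $v$. We begin with some invariants.

**Lemma 5.**

1. *At all times, $-y\le q\le x$ and $|p_t|\le t/2.2$. After CHOOSE, $y\le1.5x$.*
2. *In cases (D1) and (D2), $t>0.825(x+y)$. In case (D1), $\tau\le1.6t+1.2x-0.4y$ and $\tau\le t+2x$.*
3. *Suppose the server is patient and $y>0$. Then the latest event not of type (A) has type (B), (C) or (D2). Since that event, the first side and $y$ have not changed, and $\tau$ has not decreased.*

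We say that the event in part 3 *starts* the patient phase. The next lemma bounds $v$ according to the reason for which it last grew.

**Lemma 6.** *Consider the state after an event at time $t$. Let one side have target $g>0$, last raised at time $t_g$, and let $z$ be the other target. At least one of the following holds.*

- *(a) $v\le1.2(g+z)$.*
- *(b) $v=t-g$.*
- *(c) The request that raised the target at time $t_g$ has depth $g$, and $v\le t_g+\min\{1.5z,\ 0.2g+1.2z\}$.*
- *(d) The last event before $v$ last grew was the one at $t_g$. It had type (D1) with second target $g$, and it set a return time $\tau_1\ge v$.*
- *(e) The value $v$ last grew at a time $t_1\le t$, just before which the server was returning in patient mode with second target $g$ and return time $\tau_1$. Moreover, $v\le2t_1-\tau_1\le t_1$.*

*If the current event raised $g$, then (c) holds.*

Now fix an optimal tour, with makespan $U$ and function $C$. In the expressions $C(g)$ and $g\prec f$, we identify a target with the point at that depth on its side. For an event whose request has depth $f$ and whose opposite target is $g$, put $c=\max\{C(f),C(g)\}$. By Fact 1, $c\ge2f+2g$.

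Only one kind of event can push the ratio of a single run above $1.6$.

**Definition 7.** An event at time $t$ is a *trap* if it has the following properties.

1. $F>1.6c$, $g>0$ and $g\prec f$.
2. Its request is on the favorite side, and some request on that side has depth at least $2g/3$.
3. Just before some time $t_1\le t$, the server was returning on the favorite side with second target $g$ and a return time $\tau_1\in[10g/3,\,6g)$, where $F\le2t_1-\tau_1+2f+2g$.

**Lemma 8.** *For every event, either $F\le1.6c$, or some trap with values $F',c'$ satisfies $F-c\le F'-c'$.*

A trap restricts the instance so strongly that the other outcome of the coin makes up for it.

**Lemma 9.** *If one of the two runs costs more than $1.6U$, then the two costs sum to at most $3.2U$.*

Theorem 4 is immediate from Lemma 9.

## 5 The offline problem

**Theorem 10.** *Open and closed offline TSP on the line with $n$ requests and release times can be solved with $O(n\log n)$ additions, subtractions and comparisons.*

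As in [6, 12], we use the fact that an optimal tour zigzags with shrinking amplitude. The dynamic programs there store both ends of the unserved interval. We store only one turning point and check the release times on the other side one step later.

Let $P$ consist of the origin and all request positions, with minimum $A^{\mathrm L}$ and maximum $A^{\mathrm R}$. For $z\in P$ define

$$h^+(z)=\max\{t_i+a_i:a_i>z\},\qquad h^-(z)=\max\{t_i-a_i:a_i<z\},$$

where $\max\emptyset=-\infty$. We form a graph with nodes $(z,+)$ and $(z,-)$ for $z\in P$. They represent turns at the right and left end of a sweep. Each arc transforms a time label $T$:

$$\begin{aligned}(u,-)\to(z,+)\ \text{ for }u\le z:&\qquad T\mapsto\max\{T,\ h^+(z)-u\}+z-u,\\ (u,+)\to(z,-)\ \text{ for }u\ge z:&\qquad T\mapsto\max\{T,\ h^-(z)+u\}+u-z.\end{aligned}$$

Walks start at $(A^{\mathrm R},+)$ with label $A^{\mathrm R}$ or at $(A^{\mathrm L},-)$ with label $|A^{\mathrm L}|$. Let $E(z)$ be the smallest final label of a walk whose last two nodes are both at $z$.

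**Lemma 11.** *$E(z)$ is the earliest time at which a server can be at $z$ after serving all requests at other positions.*

The graph has quadratically many arcs, but all arcs leaving a node can be relaxed together in logarithmic time. This gives Theorem 10.

For the lower bound we start from the rigid zigzag instance of [6] and add requests that fit into its optimal tour only at the turning points.

**Theorem 12.** *Every algebraic computation tree that computes the optimal makespan of $n$ unsorted requests on the line has depth $\Omega(n\log n)$. This holds for the open and the closed variant.*

## A Proofs of Section 3

We use throughout that a deterministic algorithm follows the same trajectory on two instances until they first differ.

**Proof of Lemma 2.** Fix the random choices. Let $u=3^{-j}$, and let $x_j=\max\{0,p_u\}$ in the run on $P_j$. The request $(u;u)$ is served no earlier than $2u-x_j$. Hence the cost $F_j=\mathrm{Alg}(P_j)$ satisfies $F_j\ge3u-x_j$.

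The server is at the origin at time $F_j$, and for $j\ge1$ the runs on $P_j$ and $P_{j-1}$ agree until time $3u$. Therefore

$$x_{j-1}\le|F_j-3u|\le F_j-3u+2x_j .$$

Put $\xi_j=3^j\,\mathbb E[x_j]$. Competitiveness gives $\mathbb E[F_j]\le(3+2\delta)u$, so $\xi_{j-1}\le\frac23(\delta+\xi_j)$. Since $\xi_m\le1$, we obtain $\xi_0\le2\delta+(2/3)^m$.

Let $s$ be the time at which $(1;1)$ is served on $P_0$. Then $2-x_0\le s\le F_0-1$, and so

$$D\le|s-2|\le s-2+2x_0\le F_0-3+2x_0 .$$

Taking expectations gives $\mathbb E[D]\le2\delta+2\xi_0$, as required. ∎

**Proof of Lemma 3.** Write $G_i=\mathrm{Alg}(I_i)$. In all three runs, $(-2;2)$ is served no earlier than $4+p_2\ge5-D$.

Let $\lambda$ be its service time on $I_1$. If $(1;5)$ is served before time $\lambda$, then $G_1\ge10$. Otherwise $G_1\ge\lambda+4$. Thus

$$G_1\ge\min\{10,\lambda+4\}\ge9-D.\tag{2}$$

Let $p$ be the position at time $7$ on $I_0$, which is also the position on $I_2$. We always have $G_2\ge14+p$. If $(1;5/2)$ is unserved at time $7$, the server must still visit both $1$ and $-7/2$, and then $G_2\ge16-|p|$. We distinguish three cases for the run on $I_0$.

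*Case 1: $(1;5/2)$ is served at a time $\kappa\le7$, before $(-2;2)$.* Then $G_0\ge\kappa+5>7$, so $G_0\ge7+|p|$ and $G_0+G_2\ge21$. The runs on $I_0$ and $I_1$ agree until time $5$. If $\kappa\le5$, then $\lambda\ge\kappa+3\ge11/2$. If $\kappa>5$, then $p_5\ge-1$ and $(-2;2)$ is unserved at time $5$, so $\lambda\ge6$. By (2), $8G_1\ge76$, and the claim follows.

In the other two cases we show $G_0+G_2\ge25-2D$, which suffices by (2).

*Case 2: $(1;5/2)$ is served at a time $\kappa\le7$, after $(-2;2)$.* Then $\kappa\ge8-D$, so $G_0\ge9-D$. Also $p\ge1-(7-\kappa)\ge2-D$, so $G_2\ge16-D$.

*Case 3: $(1;5/2)$ is unserved at time $7$.* If $p\le0$, or if $(-2;2)$ is also unserved, then $G_0\ge9+|p|$ and $G_0+G_2\ge25$. Otherwise the server visited $-2$ between times $5-D$ and $7$. This gives $0<p\le D$, $G_0\ge9-D$ and $G_2\ge16-D$. ∎

**Proof of Theorem 1.** The tour $0\to-2\to1\to0$ shows that $\mathrm{Opt}(I_0),\mathrm{Opt}(I_1)\le6$. On $I_2$, a server can wait at $1$ until time $5/2$, reach $-7/2$ at time $7$ and return. Hence $\mathrm{Opt}(I_2)\le10.5$.

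For a $(\frac32+\delta)$-competitive algorithm with $\delta\ge0$, Lemmas 2 and 3 give

$$97\le(\tfrac32+\delta)(6+48+10.5)+60\delta+20(2/3)^m=96.75+124.5\,\delta+20(2/3)^m .$$

Letting $m\to\infty$ yields $\delta\ge1/498$. ∎

## B Proofs of Section 4

**Proof of Lemma 5.** *Part 1.* The server is never deeper on a side than the target of that side, so $-y\le q\le x$. The bound after CHOOSE follows from its definition.

Every event sets $w\ge1.2x$. It also sets $\tau\ge1.2y$, where in (D1) and (D2) we use $\tau\ge t+q>1.2(x+y)$. Hence $w\ge1.2x$ holds after swaps as well. The depth of the server grows only while $t-q=w\ge1.2q$, which proves $|p_t|\le t/2.2$.

*Part 2.* Here $t+q>1.2(x+y)$ and $0\le q\le t/2.2$, so $t>0.825(x+y)$. In case (D1) we have $x<4y/3$ and $\tau=\max\{t-q+2x,\ 3.2x\}$. The first bound on $\tau$ follows from

$$0.6t+q>0.72(x+y)\ge0.8x+0.4y,\qquad 1.6t>1.32(x+y)\ge2x+0.4y .$$

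The second follows from $t>0.825\cdot1.75x\ge1.2x$.

*Part 3.* A swap sets $y=0$, and events of type (A) change neither $y$ nor the first side. So there has been no swap since the latest event of another type, and that event left the server patient. Before an event of type (A), either $w=v$ or the server is waiting and $w\le1.2(x+y)$. Such an event therefore decreases neither $w$ nor $x$. ∎

**Proof of Lemma 6.** Consider first the state directly after the event at $t_g$. If $q\ge0$, then $v\le t_g$. If $q<0$ and $g$ is the first target, then $|q|\le z$. If $q<0$ and $g$ is the second target, then the event called CHOOSE, so $|q|\le g\le1.5z$. In each case (c) holds.

Targets decrease only during a return, and $v$ grows during a return. So (c) remains true as long as $v$ does not grow. Otherwise consider the last growth of $v$. Since then $g$ has not changed and $z$ has not decreased.

A call of CHOOSE with $q<0$ cannot increase $v$, and a swap leaves $v$ unchanged. This leaves the following reasons for the growth.

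- *The server waited, or it changed its first side in case (C) with $t+q\le1.2(x+y)$.* Then $v\le1.2(x+y)$ at that moment, and (a) holds.
- *It changed its first side in case (B).* The new request was not on the side of $g$, since $g$ has not been raised again. So $g$ was the second target in hurried mode, and the preceding event was of type (D1) at time $t_g$. The new value of $v$ is the earliest time at which the server can reach the origin, which is at most the old return time. Hence (d) holds.
- *It returned on the side opposite to $g$.* In hurried mode this gives (d) in the same way. In patient mode, $q=\tau_1-t_1\ge0$ at time $t_1$, which gives (e).
- *It returned on the side of $g$.* Afterwards the server stands at its first target $g$, which is not raised again. Any passage of time or change of the first side would increase $v$. So the server is still there at time $t$, and (b) holds. ∎

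**Proof of Lemma 8.** We use induction over the events. Suppose $F>1.6c$. Since $c\ge2f+2g$, inequality (1) gives $F\le v+2f+2g$.

If $g=0$ or $f\prec g$, then $c\ge t+f+2g$. Lemma 6(c), applied to the target $f$, gives $F\le c+1.2(f+g)\le1.6c$, a contradiction. Hence $g>0$ and $g\prec f$, and so

$$c=C(f)\ge\max\{t+f,\ C(g)+2f\}.$$

We apply Lemma 6 to $g$, with $z=f$. In case (a), $F\le3.2(f+g)$. In case (b), $F\le c+f+g$. In case (c), $C(g)\ge t_g+g$ gives $F\le c+1.2(f+g)$. Each of these contradicts $F>1.6c$.

In case (d), let $r>0$ be the first target at time $t_g$. It lies on the side of $f$. If $g\prec r$, then Fact 1 gives $c\ge t_g+g+2\max\{r,f\}$. By Lemma 5(2),

$$F\le1.6(t_g+g)+1.2r+2f\le1.6c,$$

a contradiction. Thus $r\prec g$, and the event at $t_g$ has the values $c_g=C(g)\le c-2f$ and $F_g=\tau_1+2g\ge F-2f$. It follows that $F_g-c_g\ge F-c>0.6c\ge0.6c_g$. The induction hypothesis provides the required trap.

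In case (e) we have $F\le2t_1-\tau_1+2f+2g$ with $t_1\le\min\{t,\tau_1\}$. Using $t+f\le c$, we get

$$F-c\le\min\{f+2g,\ \ c+2g-\tau_1\}.\tag{3}$$

Weight the two terms by $4/5$ and $1/5$, and use $2f\le c-C(g)$. This gives

$$F\le1.6c+\tfrac15\bigl(10g-2C(g)-\tau_1\bigr).$$

Hence $\tau_1+2C(g)<10g$, and in particular $\tau_1<6g$.

Consider the event that started the patient phase, and let $x$ be its first target. If it had type (D2), then $x\ge4g/3$. Lemma 5 gives $\tau_1\ge3.2x>4.26g$ and $C(g)>0.825(x+g)+g\ge2.925g$, so $\tau_1+2C(g)>10g$. This is impossible, so the event called CHOOSE and $\tau_1\ge3.2x+1.2g$.

Since $\tau_1<6g$, we have $x<1.5g$. The first side was therefore the favorite, with $x\ge2g/3$ and $\tau_1\ge10g/3$. The current event is a trap. ∎

**Proof of Lemma 9.** Let $X$ be the run that favors the left and $Y$ the run that favors the right. By symmetry, assume that $Y$ costs more than $1.6U$. Lemma 8, applied to its last event, gives a trap of $Y$. We use the notation of Definition 7 for this trap and scale the instance so that $g=1$.

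Put $\Delta=F-c$ for the trap. Then $Y$ costs at most $U+\Delta$. As in (3),

$$0.6U<\Delta\le\min\{f+2,\ c+2-\tau_1\}.\tag{4}$$

Let $B=1.2U-\Delta$. We have to show that $X$ costs at most $U+B$.

*Step 1: the optimal tour.* Let $L\ge1$ and $R\ge\max\{f,2/3\}$ be the largest request depths on the left and right. By (4), $U<10/3+2f$. If $R\prec-1$, then $-1\prec f$ gives $U\ge2R+2+2f$, a contradiction. So $-1\prec R$, and hence $-L\prec R$.

Let $\alpha\ge2L$ be the last time at which the optimal tour is at the origin before its last visit to $R$. Let $\Lambda\ge0$ be the largest depth it reaches on the left after that visit. Then

$$\text{every left request }(-\ell;t)\text{ satisfies }t+\ell\le\alpha\ \text{ or }\ \ell\le\Lambda.\tag{5}$$

If $\Lambda>0$ and $-\Lambda\prec f$, then $U\ge C(R)+2f\ge2+2R+2f$, which is again impossible. Therefore

$$c\ge C(R)\ge\alpha+2R,\qquad U\ge c+2\Lambda.\tag{6}$$

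Combining (6) with $0.6U<R+2$ gives

$$\alpha+2\Lambda<\frac{10-R}{3}\le\frac{28}{9},\qquad\text{and so}\qquad\Lambda<\frac59.\tag{7}$$

Define $\theta=1.6\alpha+1.2R-2$. From $\alpha\ge2L\ge2$ we get

$$\theta\ge1.2(L+R),\qquad\theta\ge\alpha-1+R.\tag{8}$$

Moreover, $t_1\ge2t_1-\tau_1>1.6c-2f-2\ge\theta$.

*Step 2: early requests on the right.* Let $R_0$ be the largest depth of a right request released by time $\theta$, or $0$ if there is none. We claim that if $R_0\ge2/3$, then

$$\tau_1\ge3.2R_0+1.2\qquad\text{or}\qquad\alpha\ge1.825+0.825R_0.\tag{9}$$

Let $t_g$ be the last time before $t_1$ at which the left target of $Y$ was raised. This target is at least $1$ from $t_g$ until $t_1$, so $t_g\le\alpha-1$ by (5). Let $t'<t_1$ be the first time, from the release of the request at $R_0$ on, at which $Y$ is returning on the right. Its depth is then at least $R_0$. Since $t+p_t$ never decreases, its return time at $t'$ is at most $\tau_1$.

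If $t'\le t_g$, Lemma 5(1) gives $t_g\ge2.2R_0\ge0.825(1+R_0)$. This is the second alternative of (9).

If $t'>t_g$, the second target at time $t'$ is at least $1$, so the return time was set by an event and not by a swap. If that event called PLAN, the first alternative holds. Otherwise it was the event at $t_g$ and had type (D1) or (D2). Then Lemma 5(2) gives the second alternative.

This proves (9). Together with $\tau_1<6$ and (7), it implies

$$R_0<1.5.\tag{10}$$

*Step 3: after a visit to $-L$.* Suppose one of the two runs has reached $-L$. By Lemma 5(1), $t-p_t\ge3.2L>\alpha$ from then on. This has two consequences for that run.

- (i) Every later request that raises the left target has depth at most $\Lambda$. This follows from (5).
- (ii) Case (C) does not occur again with $q\ge0$. Otherwise $3.2L\le t+q\le1.2(x+y)\le\theta$ by (8). The right target would then be at most $R_0$, and $3.2L<1.2(L+1.5)$ contradicts $L\ge1$.

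We deduce that $L=1$. Suppose $L>1$. The request at $-L$ is released before $\theta$, and the left target of $Y$ is $1$ just before $t_1$. So $Y$ has reached $-L$ by then. By (i) and $\Lambda<1$, its left target was not raised in between. By (ii), it then completed its return to the origin, which sets the left target to $0$. This is a contradiction.

*Step 4: bounds on $B$.* From (4), (6) and $\alpha\ge2$ we obtain

$$B\ge1.2\alpha-2+1.4R+2.4\Lambda,\qquad B\ge\tau_1-1.6+0.4R+2.4\Lambda.\tag{11}$$

We will use three consequences:

$$B\ge R+4\Lambda,\qquad B\ge2\max\{1,R_0\}+2\Lambda,\qquad\alpha+B\ge3.2+1.2R_0.\tag{12}$$

For the first, weight the bounds in (11) by $0.6$ and $0.4$. This gives $B\ge R+\frac{14}{15}+2.4\Lambda$, and $1.6\Lambda<\frac89$.

Next, $\tau_1\ge10/3$ and $R\ge2/3$ give $B\ge2+2.4\Lambda$. This proves the other two bounds if $R_0\le2/3$. For larger $R_0$ we use (9).

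- Under its first alternative, $B-2.4\Lambda\ge3.6R_0-0.4\ge\max\{2R_0,\ 1.2+1.2R_0\}$.
- Under its second alternative, $B-2.4\Lambda\ge0.19+2.39R_0$. Also $3.2+1.2R_0-\alpha\le1.375+0.375R_0<2$ by (10).

*Step 5: $X$ reaches $-1$ early.* Let $t_L\le\alpha-1$ be the release time of the first request at $-1$. This is an event for $X$. It does not have type (D2), since that would give $R\ge4/3$ and $\alpha>2.925$, contrary to (7).

By (10), every call of CHOOSE up to time $\theta$ with left target $1$ makes the left side first in $X$. So there are two possibilities after the event at $t_L$. In each we define a time $s$ with

$$s\le\theta,\qquad s+2\le\alpha+B.\tag{13}$$

If the left side is first, let $s=v$. Then $s\le t_L+\min\{R,\ t_L/2.2\}$. Hence $s\le\theta$ by (8). Also $s\le t_L+1\le\alpha$ by (7), and $B\ge2$.

Otherwise the event has type (D1), and we let $s=\tau=\max\{t_L-q+2x,\ 3.2x\}$, where $x\le R$. Lemma 5(2) gives $s\le1.6t_L+1.2R-0.4\le\theta$. By (11), the second part of (13) follows from $s+1.8\le2.2t_L+1.4R$. We check this for both terms of the maximum.

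- For $3.2x$, use $2.2t_L>1.815(1+x)$ and $R\ge x$.
- For $t_L-q+2x$, use $1.2t_L+q=(t_L+q)+0.2t_L>1.365(1+x)$ and $1.4R\ge0.7x+0.46$.

Put $W=\max\{s,\ 1.2(1+R_0)\}$, so that $W\le\theta$. Until $X$ reaches $-1$, all further events are right requests. We show by induction that the left side, once first, stays first with $w\le W$.

If $X$ starts in case (D1), the left side becomes first by time $s$, through a swap or through case (B). At that point $v\le s$, so $w\le W$. Afterwards, case (C) requires either $q<0$, and then $t<v\le W$, or $t\le1.2(1+R)$. In both situations $t\le\theta$, so the left side stays first and $w\le W$. Cases (D1) and (D2) also preserve $w\le W$.

Thus $X$ reaches $-1$ with a return time $\tau_X\le W+2$. By (12) and (13),

$$\tau_X\le\alpha+B.\tag{14}$$

By (ii), $X$ now keeps returning until it reaches the origin or its left target is raised. Cases (D1) and (D2) do not interrupt this, because $t-q\ge1.2q=1.2x$. We call this period the *main return*. By (i), the left target is at most $\Lambda$ at all later times.

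*Step 6: the last event of $X$.* If the last event precedes the end of the main return, then $X$ plans to finish by $\tau_X+2R\le U+B$.

Otherwise, let $\lambda\le\Lambda$ and $r\le R$ be the left and right targets after the last event, and let $t\le U$ be its time. By (6) and (11), $3.2(R+\Lambda)\le U+B$. In view of (1), it remains to show

$$v+2r+2\lambda\le U+B.$$

If $r=0$, then $v\le t$ and we are done. Otherwise we apply Lemma 6 to the target $r$. Let $t_r$ be the time of its last raise, so that $t_r+r\le U$.

In case (a), the left-hand side is at most $3.2(R+\Lambda)$. In cases (b) and (c), it is at most $U+R+3.5\Lambda$, which suffices by (12).

In cases (d) and (e), note that $v$ grows throughout the main return. If its last growth was during the main return or at the event that ended it, then $v\le\tau_X$, and (6) and (14) suffice. So assume that it was later.

In case (d), the first target at time $t_r$ was then at most $\Lambda$. Lemma 5(2) gives $v\le t_r+2\Lambda$, so the left-hand side is at most $U+R+4\Lambda\le U+B$.

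In case (e), consider the event that started the patient phase with second target $r$.

- If it had type (D2), then $r\le3/4$.
- If it called CHOOSE by time $\theta$, then $r\le R_0$.
- If it called CHOOSE later, then by Step 5 the left target was at most $\Lambda$, so $r\le1.5\Lambda<1$.

Since $v\le t$, the left-hand side is at most $U+2\max\{1,R_0\}+2\Lambda\le U+B$. ∎

## C Proofs of Section 5

**Proof of Lemma 11.** *From a walk to a tour.* Take a walk with positions $z_1,\dots,z_k$ and labels $T_1,\dots,T_k$, where $z_{k-1}=z_k=z$. For $j<k$ put $S_j=T_{j+1}-|z_{j+1}-z_j|\ge T_j$. We build a tour that is at $z_j$ at time $S_j$. It does all waiting at the start of a sweep and then moves at full speed.

By symmetry, assume that the walk starts at $(A^{\mathrm R},+)$, and put $z_0=A^{\mathrm L}$. If $z_2>A^{\mathrm L}$, then $S_1\ge2|A^{\mathrm L}|+A^{\mathrm R}$. This is clear for $A^{\mathrm L}=0$, and otherwise the request at $A^{\mathrm L}$ gives $h^-(z_2)\ge2|A^{\mathrm L}|$. So in this case the server has time to begin its first sweep at $z_0$. If $z_2=A^{\mathrm L}$, it begins at the origin.

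Consider a request $(a;t)$ with $a<z$. The left turning points $z_0,z_2,\dots$ start at $A^{\mathrm L}$ and end at $z$. So $z_{j-1}\le a<z_{j+1}\le z_j$ for some odd $j$. The sweep to $z_j$ passes $a$ at time

$$S_j-(z_j-a)\ge h^-(z_{j+1})+a\ge t.$$

Requests with $a>z$ are handled in the same way, using the right turning points. The tour ends at $z$ at time $T_k$.

*From a tour to a walk.* Take a tour that serves all requests at other positions and ends at $z$ at time $S$. Put $z_1=A^{\mathrm R}$. Given $z_j$, let $S_j$ be the time of the last visit to it. Let $z_{j+1}$ be the leftmost point of $P$ visited during $[S_j,S]$ if $j$ is odd, and the rightmost one if $j$ is even.

If $z_j\ne z$, then $z_{j+2}$ is strictly closer to $z$ than $z_j$. If $z_j=z$, then $z_{j+1}=z$. So we obtain a finite walk ending with two nodes at $z$.

For odd $j$, all requests left of $z_{j+1}$ are served by time $S_j$, so $S_j\ge h^-(z_{j+1})+z_j$. The case of even $j$ is symmetric. Also $S_{j+1}\ge S_j+|z_{j+1}-z_j|$ and $S_1\ge A^{\mathrm R}$. By induction, $T_j\le S_j\le S$ for all $j$. ∎

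**Proof of Theorem 10.** Each arc map is non-decreasing and never lowers its argument. Hence Dijkstra's algorithm finds the smallest label $T(z,\pm)$ of every node, and

$$E(z)=\min\bigl\{\max\{T(z,+),\,h^-(z)+z\},\ \max\{T(z,-),\,h^+(z)-z\}\bigr\}.$$

Let $E'(z)$ be the maximum of $E(z)$ and the release times of the requests at $z$. By Lemma 11, the closed optimum is $E'(0)$ and the open optimum is $\min_zE'(z)$. Predecessor pointers yield the tours.

We sort $P$ and compute $h^+$ and $h^-$ by two scans. When $(u,-)$ is settled with label $T$, it offers each node $(z,+)$ with $z\ge u$ the label

$$\max\{(T-u)+z,\ \ -2u+(z+h^+(z))\}.$$

Since $h^+$ is non-increasing, a binary search splits these nodes into two intervals. On one, the offer is a constant plus the fixed key $z$. On the other, it is a constant plus the fixed key $z+h^+(z)$. The arcs leaving $(u,+)$ are symmetric.

For each of the four key functions we keep a balanced binary tree with leaves $P$. A tree node $\nu$ stores three values:

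- the smallest constant $\gamma(\nu)$ assigned to it;
- the smallest key $k(\nu)$ of an unsettled leaf below it;
- the minimum $b(\nu)$ of $\gamma(\nu)+k(\nu)$ and the $b$-values of its children.

Empty minima are $\infty$. An offer to an interval is assigned to the $O(\log n)$ tree nodes that partition the interval. Settling a node removes its leaf from two trees. Both operations change $O(\log n)$ stored values. The best offer to an unsettled node is the smallest $b$-value of a root, and the node is found by descending that tree. There are $O(n)$ operations in total. ∎

**Proof of Theorem 12.** Ben-Or [4] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $N$ connected components has depth $\Omega(\log N-m)$. For the set $\{0,\dots,m\}^m$ this is $\Omega(m\log m)$. We reduce this membership problem to TSP with $n=3m+1$ requests, using $O(m)$ operations.

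First check that the input $(x_1,\dots,x_m)$ lies in $[0,m]^m$. Put $K=2m(m+1)$ and $t(a)=K-2a^2+a$. Create a request $(a;t(a))$ for each integer $a\in[-m,m]$ and for each $a=x_i$. Because of the request $(0;K)$, every tour of makespan at most $K$ is closed. It therefore suffices to show that such a tour exists if and only if all $x_i$ are integers.

If they are, the full-speed tour through $-m,\,m,\,-(m-1),\,m-1,\,\dots,\,-1,\,1,\,0$ reaches each of these points $a$ at time $t(a)$ and has makespan $K$.

Conversely, take a tour of makespan $K$. By Fact 1, $C(-j)\ge K-2j^2$ for $j=1,\dots,m$, and $C(x)\ge K-2x(x-1)$ for every requested $x>0$. We prove the following for $j=0,\dots,m-1$ by induction:

$$C(-(j+1))\le K-2j^2,\qquad C(x)\le K-2j(j+1)\ \text{ for all requested }x\in(j,j+1].$$

For $j=0$, both bounds say that $C\le K$. Let $j\ge1$. If $j\prec-j$, then $C(-j)\ge C(j)+2j\ge K-2(j-1)^2+2$, contrary to the induction hypothesis. So $-j\prec j$, and

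$$C(-(j+1))\le C(-j)\le C(j)-2j\le K-2j^2 .$$

Now let $x\in(j,j+1]$ be requested. If $-j\prec x$, then $C(x)\ge K-2j^2+2x>K-2j(j-1)\ge C(j)$, contrary to Fact 1(2). So $x\prec-j$, and $C(x)\le C(-j)-2j\le K-2j(j+1)$. This completes the induction.

Every requested $x\in(j,j+1]$ therefore satisfies $x(x-1)\ge j(j+1)$, which forces $x=j+1$. ∎
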